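# A note on the Monteiro–Zanjácomo condition for the existence of the Alizadeh–Haeberly–Overton direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro and Zanjácomo proved that, for a semidefinite program with linearly independent constraint matrices, the Alizadeh–Haeberly–Overton direction exists and is unique at every positive definite pair $(X,S)$ with $\|S^{1/2}XS^{1/2}-\nu I\|\le\nu/2$ for some $\nu>0$. This note gives a short proof in which the matrix norm estimates are replaced by a difference of two squares. The proof allows $4/5$ in place of $1/2$, and an example shows that $4/5$ cannot be increased for matrices of order at least three.

*Keywords:* Semidefinite programming; AHO direction; Nesterov–Todd scaling; Interior-point methods

## 1. Introduction

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, and $\mathcal S^n_+$ and $\mathcal S^n_{++}$ for its cones of positive semidefinite and positive definite matrices. The inner product of two real $n\times n$ matrices is $M\bullet N\equiv\operatorname{Tr}(M^{\mathrm T}N)$.

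Data $C,A_1,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$ determine the semidefinite program

$$
(\mathrm P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\in\mathcal S^n_+\} \tag{1}
$$

and its dual

$$
(\mathrm D)\qquad \max\Big\{b^{\mathrm T}y:\ \sum_{i=1}^m y_iA_i+S=C,\ S\in\mathcal S^n_+\Big\}. \tag{2}
$$

Linear independence of $A_1,\dots,A_m$ is a standing assumption.

The direction of Alizadeh, Haeberly and Overton (AHO) [1] is defined by a linear system that can be singular even when $X,S\in\mathcal S^n_{++}$. Shida, Shindoh and Kojima [7] proved that it is nonsingular if $XS+SX\in\mathcal S^n_+$. Monteiro and Zanjácomo [4, Theorem 2.1] proved the same if $\|S^{1/2}XS^{1/2}-\nu I\|\le\nu/2$ for some $\nu>0$. Monteiro [2] treated the whole Monteiro–Zhang family of directions under a condition of the second kind, and Monteiro and Todd [3] improved the constant. Tunçel and Wolkowicz [9] strengthened both sufficient conditions.

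This note gives a simpler proof of the theorem of [4], with $4/5$ in place of $1/2$. It keeps the starting point of [4], namely that the square of a skew-symmetric matrix has nonpositive trace. It also borrows two standard devices. One is the scaling of Nesterov and Todd [5], in the diagonal form used by Todd, Toh and Tütüncü [8]. The other is the passage to the sum and difference of the scaled primal and dual directions, familiar from linear programming (see, e.g., [6]). The observation made here is that these two devices diagonalize the trace in question, as a quadratic form, so that its sign can be read from its coefficients.

The accounts of [2] and [3] given here are from memory, and that of [9] rests on its abstract. I have not compared the proof below with the full texts of these three works, and I claim no priority for the value $4/5$.

In what follows, $\|M\|$ is the spectral norm, $\|M\|_F\equiv(M\bullet M)^{1/2}$ is the Frobenius norm, and $M^{-\mathrm T}\equiv(M^{-1})^{\mathrm T}$. The diagonal matrix with diagonal entries $d_1,\dots,d_n$ is written $\operatorname{Diag}(d_1,\dots,d_n)$.

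## 2. A short proof of the sufficient condition

Fix $(X,S,y)\in\mathcal S^n_{++}\times\mathcal S^n_{++}\times\mathbb R^m$ and $\sigma\in\mathbb R$, and put $\mu\equiv(X\bullet S)/n$. An AHO direction is a triple $(\Delta X,\Delta S,\Delta y)\in\mathcal S^n\times\mathcal S^n\times\mathbb R^m$ satisfying

$$
\begin{aligned}
&X\Delta S+\Delta S\,X+S\Delta X+\Delta X\,S=2\sigma\mu I-XS-SX,\\
&\sum_{i=1}^m\Delta y_iA_i+\Delta S=C-\sum_{i=1}^m y_iA_i-S,\\
&A_i\bullet\Delta X=b_i-A_i\bullet X,\qquad i=1,\dots,m.
\end{aligned}\tag{3}
$$

Since $1/2<4/5$, the next result contains the theorem of [4].

**Theorem 2.1.** *Let $A_1,\dots,A_m$ be linearly independent and let $(X,S,y)\in\mathcal S^n_{++}\times\mathcal S^n_{++}\times\mathbb R^m$. Suppose that there is a $\nu>0$ with*

$$
\|S^{1/2}XS^{1/2}-\nu I\|\le\tfrac45\,\nu. \tag{4}
$$

*Then exactly one triple satisfies (3).*

**Proof.** The system is square, so it is enough to show that $(\Delta X,\Delta S,\Delta y)$ vanishes when the right-hand sides are replaced by zero. The first equation then says that $V\equiv X\Delta S+\Delta X\,S$ is skew-symmetric. The other two give $\Delta X\bullet\Delta S=-\sum_i\Delta y_i\,(A_i\bullet\Delta X)=0$.

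Write $S^{1/2}XS^{1/2}=QD^2Q^{\mathrm T}$ with $Q$ orthogonal and $D=\operatorname{Diag}(d_1,\dots,d_n)$, $d_i>0$. By (4), every $d_i$ lies in $[\delta,3\delta]$, where $\delta\equiv\sqrt{\nu/5}$. Hence

$$
|d_i-d_j|\le2\delta\le d_i+d_j\qquad\text{for all } i,j. \tag{5}
$$

The matrix $P\equiv D^{-1/2}Q^{\mathrm T}S^{1/2}$ satisfies $PXP^{\mathrm T}=D=P^{-\mathrm T}SP^{-1}$. Define $F,G\in\mathcal S^n$ by

$$
F-G=P\,\Delta X\,P^{\mathrm T},\qquad F+G=P^{-\mathrm T}\Delta S\,P^{-1}.
$$

Then $\|F\|_F^2-\|G\|_F^2=\Delta X\bullet\Delta S=0$, and the matrix $W\equiv PVP^{-1}=D(F+G)+(F-G)D$ has entries

$$
W_{ij}=(d_i+d_j)F_{ij}+(d_i-d_j)G_{ij}.
$$

Exchanging $i$ and $j$ changes only the sign of the second term. Since $\operatorname{Tr}V^2=\operatorname{Tr}W^2=\sum_{i,j}W_{ij}W_{ji}$, it follows from (5) that

$$
-\|V\|_F^2=\operatorname{Tr}V^2=\sum_{i,j}\Big[(d_i+d_j)^2F_{ij}^2-(d_i-d_j)^2G_{ij}^2\Big]\ \ge\ 4\delta^2\big(\|F\|_F^2-\|G\|_F^2\big)=0. \tag{6}
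$$

Thus $V=W=0$. Now $2(d_i+d_j)F_{ij}=W_{ij}+W_{ji}=0$ gives $F=0$, and $\|G\|_F=\|F\|_F$ gives $G=0$. So $\Delta X=\Delta S=0$, and $\Delta y=0$ because the $A_i$ are linearly independent. $\square$

For comparison, the proof in [4] scales $X$ to the identity and treats $E\equiv X^{1/2}SX^{1/2}-\nu I$ as a perturbation. This leaves a cross term in $\operatorname{Tr}V^2$. Bounding the trace then takes two quoted inequalities for norms of matrix products, the Cauchy–Schwarz inequality and a completion of the square.

One can also work in that scaling by comparing the symmetric and skew-symmetric parts $M_{\mathrm s}$ and $M_{\mathrm a}$ of a matrix $M$, which is the method I recall from [2,3]. Put $U\equiv X^{-1/2}\Delta X\,X^{-1/2}$, $Z\equiv X^{1/2}\Delta S\,X^{1/2}$ and $M\equiv X^{-1/2}VX^{1/2}=Z+\nu U+UE$. The relations $U\bullet Z=0$ and $\operatorname{Tr}M^2\le0$ lead to

$$
\begin{aligned}
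\nu\|U\|_F&\le\|Z+\nu U\|_F\le\|M_{\mathrm s}\|_F+\|(UE)_{\mathrm s}\|_F\le\|(UE)_{\mathrm a}\|_F+\|(UE)_{\mathrm s}\|_F\\
&\le\sqrt2\,\|UE\|_F\le\sqrt2\,\|E\|\,\|U\|_F.
\end{aligned}
$$

These five norm estimates settle the case $\|E\|<\nu/\sqrt2$. In the variables $F$ and $G$ there is no cross term and no perturbation to control, and the only estimate needed is the scalar inequality (5).

The proof of Theorem 2.1 also covers the Monteiro–Zhang family. For a member of that family, the homogeneous system says that $TVT^{-1}$ is skew-symmetric for a given nonsingular matrix $T$. Since $TVT^{-1}$ is again similar to $W$, it can take the place of $V$ in (6).

The following example shows that, for every $n\ge3$, Theorem 2.1 fails if $4/5$ is replaced by any larger constant. First let $n=3$ and $t>3$, and take

$$
D=\begin{bmatrix}1&0&0\\0&1&0\\0&0&t\end{bmatrix},\qquad
F=\begin{bmatrix}0&1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad
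G=\begin{bmatrix}0&0&1\\0&0&0\\1&0&0\end{bmatrix}.
$$

The matrix

$$
W\equiv D(F+G)+(F-G)D=\begin{bmatrix}0&2&1-t\\2&0&0\\t-1&0&0\end{bmatrix}
$$

has characteristic polynomial $z(z^2+\omega^2)$, where $\omega^2=(t-1)^2-4>0$. Its eigenvalues $0,\pm\mathrm i\omega$ are distinct, so its real canonical form is skew-symmetric. Choose a real nonsingular $P$ for which $P^{-1}WP$ is skew-symmetric, and set

$$
X=P^{-1}DP^{-\mathrm T},\quad S=P^{\mathrm T}DP,\quad
\Delta X=P^{-1}(F-G)P^{-\mathrm T},\quad \Delta S=P^{\mathrm T}(F+G)P.
$$

Then $X,S\in\mathcal S^3_{++}$, the matrix $X\Delta S+\Delta X\,S=P^{-1}WP$ is skew-symmetric, and $\Delta X\bullet\Delta S=\|F\|_F^2-\|G\|_F^2=0$. With $m=1$ and $A_1=\Delta S\ne0$, the nonzero triple $(\Delta X,\Delta S,-1)$ solves the homogeneous form of (3), so (3) is singular. The choice $b_1=A_1\bullet X$, $C=S$, $y=0$ even makes $(X,S,y)$ strictly feasible.

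On the other hand, $S^{1/2}XS^{1/2}$ is similar to $XS=P^{-1}D^2P$ and so has eigenvalues $1,1,t^2$. For $\nu=(t^2+1)/2$ this gives

$$
\|S^{1/2}XS^{1/2}-\nu I\|=\frac{t^2-1}{t^2+1}\,\nu,
$$

and the coefficient of $\nu$ decreases to $4/5$ as $t\downarrow3$. For $n>3$, append an identity block to $X$ and $S$, and a zero block to $\Delta X$ and $\Delta S$.
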